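# 線形計画問題に対する乗法的罰金関数法の反復回数の下界について

Claude

*Autonomous unpublished manuscript*

制約数 $m$、入力サイズ $L$ の線形計画問題に対して、乗法的罰金関数法の反復回数は $O(mL)$ であることが知られている。本稿では、$m$ が十分大きく $L\ge Cm^2\log m$（$C$ は定数）のとき、解析的中心から出発して正確な直線探索を行なっても $\Omega(mL)$ 回の反復を要する問題例を構成する。

# On the Tightness of the $O(mL)$ Iteration Bound of the Multiplicative Penalty Function Method for Linear Programming

The multiplicative penalty function method is known to solve a linear programming problem with $m$ inequalities and input size $L$ in $O(mL)$ iterations. We show that this order is attained. For all large $m$ and all $L\ge Cm^2\log m$, where $C$ is an absolute constant, we construct a problem of size at most $L$ on which the method, started at the analytic center, needs $\Omega(mL)$ iterations. The bound holds for the exact line search and for every line search that comes within a factor of two of the minimum on the ray.

## 1. Introduction

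The method of Iri and Imai [1] applies Newton's method to a convex multiplicative penalty function. Imai [2] proved that $O(m^4L)$ iterations suffice without any line search, where $m$ is the number of inequalities and $L$ is the input size. Iri [3] gave another proof of polynomiality, and Sturm and Zhang [4] obtained the bound $O(mL)$. They reached $O(\sqrt m\,L)$ with a modified algorithm. Since the original method converges quadratically near the optimum, one may hope that a good line search removes part of the factor $m$ or of the factor $L$.

Several lower bounds are known for other interior methods. Powell [5] showed that Karmarkar's algorithm can take a number of iterations proportional to $m$. Bertsimas and Luo [6] proved $\Omega(\sqrt m\,L)$ for several potential reduction algorithms with line search. Allamigeon, Benchimol, Gaubert and Joswig [7] used exponentially long data to obtain exponentially many iterations for methods confined to a neighborhood of the central path. We know of no published lower bound of order $mL$ for the multiplicative penalty function method.

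This paper proves such a bound for large $m$ and $L\ge Cm^2\log m$. Here $L$ counts all bits of the input, and the starting point is the analytic center. The line search may return any point whose value is at most twice the minimum on the ray, and the exponent of the objective function may be anywhere between $m+1$ and $3m$. For the original method with exact line search, the worst case in this range is therefore $\Theta(mL)$.

The example has $\Theta(m)$ variables, so the condition on $L$ exceeds the number of matrix entries only by a logarithmic factor. Its constants are very large, and it does not cover arbitrary step rules. We borrow the projective coordinates of Bayer and Lagarias [8] and the device of repeating inequalities from Deza, Nematollahi, Peyghami and Terlaky [9]. The new ingredient is an oscillation, sustained by the line search, which forces $\Theta(m)$ variables to wait their turn before growing by a factor of $2^{\Theta(L)}$ each.

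## 2. Preliminaries

The problem is
$$\min\ c^{\mathrm T}x\quad\text{s.t.}\quad a_i^{\mathrm T}x\ge b_i\quad(i=1,\dots,m),$$
with integer data and $c\ne0$. Its *size* is the total number of binary digits of all entries, zeros included. The assumptions are those of [2]:

1) The feasible region $X$ is bounded.
2) $\mathrm{Int}\,X$ is not empty.
3) The optimal value is zero.

For an exponent $q\ge m+1$, put
$$F(x)=(c^{\mathrm T}x)^q\Big/\prod_{i=1}^m(a_i^{\mathrm T}x-b_i),\qquad \eta=\frac{\nabla F}{F},\qquad H=\frac{\nabla^2F}{F}.$$
The function of [1, 2] has $q=m+1$. The Newton direction $\tilde\xi$ solves $H\tilde\xi=-\eta$. An iteration moves from $x^{(\nu)}$ to an interior point $x^{(\nu+1)}=x^{(\nu)}+t\tilde\xi$ with $t\ge0$. We call the line search *admissible* if $F(x^{(\nu+1)})$ is at most twice the infimum of $F$ on this ray. The *analytic center* is the point that maximizes the denominator of $F$.

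Choose linear coordinates $(x_0,(x_v))$ with $x_0=c^{\mathrm T}x$, and set
$$y_0=1/x_0,\qquad y_v=x_v/x_0,\qquad s_i=(a_i^{\mathrm T}x-b_i)/x_0 .$$
Each $s_i$ is affine in $(y_0,y)$, and we call it a *row*. The change of coordinates preserves oriented line segments, and
$$-\ln F=(q-m)\ln y_0+\sum_i\ln s_i. \tag{2.1}$$

For a direction $d$ in $(y_0,y)$-space, let $\rho_i(d)$ and $\rho_0(d)$ be the derivatives of $\ln s_i$ and $\ln y_0$ along $d$. With $\bar q=q-m-1$, define
$$S(d)=\sum_{i=1}^m\rho_i(d)+\bar q\rho_0(d),\qquad
\langle d,e\rangle=\sum_{i=1}^m\rho_i(d)\rho_i(e)+\bar q\rho_0(d)\rho_0(e),$$
and $\|d\|^2=\langle d,d\rangle$.

## 3. Main Propositions

**Claim 3.1.** If the direction $\xi$ corresponds to $d$, then
$$\eta^{\mathrm T}\xi=-S(d)-\rho_0(d),\qquad \xi^{\mathrm T}H\xi=S(d)^2+\|d\|^2 .$$
The matrix $H$ is positive definite, and the direction $\tilde d$ corresponding to $\tilde\xi$ satisfies
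$$\langle\tilde d,e\rangle=\theta S(e)+\rho_0(e)\quad\text{for all }e,\qquad\text{where }\theta=1-S(\tilde d).\quad\square$$

The next claim is the known upper bound (cf. [3, 4]) in the form we need.

**Claim 3.2.** For $q=m+1$, the method with exact line search, started at the analytic center, satisfies
$$c^{\mathrm T}x^{(\nu)}\le \exp\Big(-\frac{\nu}{16(m+1)}\Big)\,c^{\mathrm T}x^{(0)}.\quad\square$$

For the steps without line search used in [2], a lower bound is elementary.

**Claim 3.3.** Let $q=m+1$, $m\ge2$ and $0<K\le m/4$. There is a problem on which steps with $\frac12t^2\tilde\xi^{\mathrm T}H\tilde\xi\le K^2$ need at least $\frac m{4K}\ln\frac1\varepsilon$ iterations to multiply the objective value by $\varepsilon<1$. For the value $K=1/(8m(m+2)^2)$ of [2], this is $\Omega(m^4\ln\frac1\varepsilon)$. $\square$

We now construct the example for line searches. Put
$$r_1=\tfrac{25}{28},\quad r_2=\tfrac{25}{21},\quad \tau_1=\tfrac{28}9,\quad\tau_2=\tfrac{21}{16},\quad\kappa=\tfrac{588}{37}.$$
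Let $B$ be a sufficiently large fixed multiple of 37, and let
$$N=B^3,\qquad\delta=N^{-6},\qquad M=N^{12},\qquad W=N^{20}.$$
The free parameters are even integers $J\ge J_0$ and $T\ge C_0J^2\log J$, where $J_0$ and $C_0$ are sufficiently large in terms of $B$. Put $E=J^4$ and $\Lambda=2^{NT}$.

Constants in $O(\cdot)$ are absolute, and constants in $O_B(\cdot)$ may depend on $B$. The symbol $o(1)$ denotes a quantity tending to zero as $B\to\infty$, uniformly in the permitted $J$ and $T$.

The variables are $y=(u,w_1,\dots,w_J)$. We call $u$ the *clock* and $w_j$ *module* $j$. Define
$$f_j=\frac{E^{4j}w_j}{\Lambda},\qquad z=1+2\delta\sum_{i=1}^J(1+\delta)^{i-1}f_i,\qquad \zeta_j=\frac z{(1+\delta)^j},$$
$$Z_j=\sum_{i=1}^JE^{2(i+N-j)+1}f_i,\qquad Y_j=\frac{w_{j-1}}{E^3},\qquad r=\frac uz .$$
Let $P$ be the polyhedron on which the following rows are nonnegative. All of them are affine, because $\zeta_jr=u/(1+\delta)^j$.

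| Name | Row | Copies |
|---|---|---|
| lower clock | $u$ | $\kappa NW$ |
| upper clock | $Nz-u$ | $\kappa N^2W$ |
| floor $j$ | $w_j$ | $1$ |
| gate $(j,k)$, $k=1,2$ | $w_j+B-1+Z_j+\zeta_j\Big(B+4B^2\dfrac{r-r_k}{r_k(1-r_k)}\Big)$ | $1$ |
| lid $j$, $j\ge2$ | $B+1+BY_j-w_j$ | $B+2$ |
| ballast $j$ | $w_j+E$ | $W-B-5$ |
| ceiling $j$ | $1+f_J-f_j$ | $W$ |

The number of rows is $m_P=2WJ+O_B(1)$.

The intended behavior is as follows. At any time about $N$ modules are growing geometrically. Their gain makes the line search overshoot in the clock, so $r$ alternates between $r_1$ and $r_2$ and the step lengths stay bounded. The oscillation of the gates holds the next module down, and the lids hold all later modules behind it. When module $p$ comes to rest at $f_p\approx\frac12$, the term $Z_{p+N}$ becomes large and releases module $p+N$.

To make this precise, put
$$\sigma_j=2f_j-1,\qquad g_j=\frac1{(1+Y_j)^2}+\frac{4\zeta_j}{(1+\zeta_j+Z_j/B)^2},$$
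and let $\beta_1=2$, $\beta_2=5$, $\gamma_1=1.1$, $\gamma_2=1.4$. For $1\le p\le J/2$ and $k\in\{1,2\}$, a point of $\mathrm{Int}\,P$ is *$(p,k)$-regular* if the following conditions hold.

- **(R1)** $|r-r_k|\le B^{-2}$.
- **(R2)** The vectors $(\sigma_j)_{j<p}$ and $(w_j-1)_{j>p+M}$ have Euclidean norm at most $\beta_k/B$, and $f_p\le\frac9{10}$.
- **(R3)** $w_j\ge E^{3J}$ and $w_{j+1}\le w_j/E^4$ for $p\le j<p+N$, and $f_j\le E^{-3J}$ for $j>p$.
- **(R4)** Call module $p+N$ *released* if $Ef_p\ge N$. Call every module $j$ with $p+N\le j\le p+M$ that is not released *held*. Released and held modules satisfy $w_j\ge\frac1{10}$. Held modules also satisfy
$$g_jw_j\le\gamma_k,\qquad w_j\le20\max\{1,Z_j/B\}^{9/8}.$$

We describe directions by their relative components, so a step of length $\tau$ along $d$ replaces $y_v$ by $y_v(1+\tau d_v)$. We write $d_u$ and $d_j$ for the components belonging to $u$ and $w_j$. The *elasticity* of row $i$ in $y_v$ is $\alpha_{iv}=\partial\ln s_i/\partial\ln y_v$, so that $\rho_i(d)=\sum_v\alpha_{iv}d_v$.

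Let $\sum_P$ denote summation over the rows of $P$, and put $\|e\|_P^2=\sum_P\rho_i(e)^2$. We call $d$ *near-Newton* if
$$\Big|\sum\nolimits_P\alpha_{iv}\,(1-\rho_i(d))\Big|\le\frac1E\qquad\text{for every variable }y_v. \tag{3.1}$$
Put $\psi(\tau)=\sum_P\rho_i(d)/(1+\tau\rho_i(d))$ and $h=B^{-5/2}$.

**Lemma 3.1.** Let $y$ be $(p,k)$-regular and let $d$ be near-Newton. There is a number $\tau^*=\tau_k+O(B^{-2})$, depending only on $r$, such that all steps of length at most $\tau^*+2h$ stay in $\mathrm{Int}\,P$, and
$$\psi(\tau^*-h)\ge W,\qquad\psi(\tau^*+h)\le-W.\quad\square$$

A step along a near-Newton direction is *proper* if $|\tau-\tau^*|\le2h$. Define the point $y^\circ$ by $u=r_1$ and
$$w_j=2^{(N+1/2-j)T}\ \ (j\le N),\qquad w_j=\tfrac12\ \ (N<j\le M+1),\qquad w_j=1\ \ (j>M+1).$$

**Lemma 3.2.** Every point whose coordinates agree with those of $y^\circ$ up to relative error $1/E$ is $(1,1)$-regular. All points reached from it by at most $JT/5$ proper steps are regular, with $k$ alternating. $\square$

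Put $U=\Lambda(1+f_J)$. Introduce the variable $y_0$ and add the following rows to those of $P$.

| Name | Row | Copies |
|---|---|---|
| box | $y_0\pm(y_v-y^\circ_v)$, for each $v$ and each sign | $1$ |
| base | $y_0-\Lambda^{-2}$ | $m_0$, where $1\le m_0\le4W+6$ |
| cap | $U-y_0$ | $J$ |

The total is $m=m_P+3J+2+m_0$, and every large $m$ arises from some even $J=\Theta(m/W)$ and some $m_0$. Substitute $y_0=1/x_0$ and $y_v=x_v/x_0$, and multiply each row by $x_0$. Let $\mathrm{LP}(m,T)$ be the problem of minimizing $x_0$ subject to the resulting inequalities.

**Lemma 3.3.** $\mathrm{LP}(m,T)$ satisfies assumptions 1)–3) and has a vertex with $0<x_0\le1/\Lambda$. After a linear change of variables and positive scaling of the rows, it has integer data of size $O_B(T)$. $\square$

**Lemma 3.4.** Let $m+1\le q\le3m$. Run the method on $\mathrm{LP}(m,T)$ from the analytic center with any admissible line search. Then the $y$-part of $x^{(1)}$ satisfies the hypothesis of Lemma 3.2, the next $\lfloor JT/5\rfloor$ iterations are proper steps in $y$, and all these iterates have $x_0>1/\Lambda$. $\square$

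**Theorem 3.1.** There is an absolute constant $C$ with the following property. For all integers $m\ge C$ and $L\ge Cm^2\log m$, there is a problem with $m$ inequalities and size at most $L$, satisfying 1)–3), for which the following holds. For every exponent $q\in[m+1,3m]$ and every admissible line search, the iterates started at the analytic center satisfy
$$c^{\mathrm T}x^{(\nu)}>2^{-L}\qquad\text{for all }\nu\le mL/C .$$
Moreover, all these objective values exceed that of a nonoptimal vertex. $\square$

**Corollary 3.1.** Let $q=m+1$, $m\ge C$ and $L\ge Cm^2\log m$. Among problems satisfying 1)–3) with $m$ inequalities and size at most $L$, the worst-case number of iterations with exact line search from the analytic center to a point with $c^{\mathrm T}x\le2^{-2L}$ is $\Theta(mL)$. $\square$

## 4. Proofs

**Proof of Claim 3.1:** The logarithmic derivatives of $c^{\mathrm T}x$ and $a_i^{\mathrm T}x-b_i$ along $\xi$ are $-\rho_0$ and $\rho_i-\rho_0$. This gives the first formula, and
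$$\xi^{\mathrm T}H\xi=(S+\rho_0)^2-q\rho_0^2+\sum_i(\rho_i-\rho_0)^2=S^2+\|d\|^2.$$
Since $X$ is bounded, the numbers $\rho_i-\rho_0$ take both signs when $\xi\neq0$. Hence $\|d\|>0$, and also $|\rho_0|\le\max_{i\ge1}|\rho_i|$. The last formula of the claim is the stationarity condition for $\eta^{\mathrm T}\xi+\frac12\xi^{\mathrm T}H\xi$. $\square$

**Proof of Claim 3.2:** Put $\bar h=\eta^{\mathrm T}H^{-1}\eta$. Iri and Imai [1] proved that $\bar h>\frac12$ (see [2, Lemma 3.2]). By the preceding proof, $\tilde d$ satisfies $\sum_{i=0}^m\rho_i=\bar h$ and $\sum_{i=0}^m\rho_i^2\le2\bar h$.

Take $\tau=1/(4\sqrt{2\bar h})\le\frac14$. By (2.1) and the inequality $\ln(1+a)\ge a-a^2$ for $|a|\le\frac12$, this step decreases $\ln F$ by at least $\tau\bar h-2\tau^2\bar h\ge\frac1{16}$. The claim follows because the denominator of $F$ is largest at $x^{(0)}$. $\square$

**Proof of Claim 3.3:** Minimize $x$ subject to $x\ge0$ and $m-1$ copies of $x\le1$. By Claim 3.1, $H=m(m-1)/(x(1-x))^2$. Hence $|t\tilde\xi|/x\le2K/m\le\frac12$, and $\ln x$ decreases by at most $4K/m$ in one step. $\square$

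The lemmas need three more claims. The first describes the clock. Put
$$\psi_0(r,\tau)=\frac1{1+\tau}+\kappa(1-r)\Big(\frac1{1+\tau(1-r)}-r\Big).$$

**Claim 4.1.** Near $(r_k,\tau_k)$ we have $\partial\psi_0/\partial\tau\le-\frac1{25}$, and $\psi_0$ has a smooth zero $\tau^*(r)$ with $\tau^*(r_k)=\tau_k$. The map $\hat r(r)=r(1+\tau^*(r)(1-r))$ satisfies
$$\hat r(r_k)=r_{3-k},\qquad \hat r\,'(r_1)=\tfrac{32}{49},\qquad\hat r\,'(r_2)=\tfrac{18}{49}.$$

*Proof:* We have $\psi_0(r_1,\tau_1)=\frac9{37}-\frac{3\kappa}{196}=0$ and $\psi_0(r_2,\tau_2)=\frac{16}{37}-\frac{4\kappa}{147}=0$. Also $\partial\psi_0/\partial\tau\le-(1+\tau)^{-2}$, so the implicit function theorem applies. The factors $1+\tau_k(1-r_k)$ are $\frac43$ and $\frac34$, which gives $\hat r(r_k)=r_{3-k}$.

The equation $\psi_0=0$ is equivalent to $r^2=\hat r-\hat r/(\kappa(\hat r-1))$. Therefore $\hat r\,'=2r/(1+\kappa^{-1}(\hat r-1)^{-2})$, and substitution gives the two values. $\square$

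The second claim describes a module coming to rest. Put
$$\Phi_k(\sigma)=\sigma\Big(1-\tau_k\frac{1-\sigma^2}{1+\sigma^2}\Big).$$

**Claim 4.2.** If $|\sigma|\le\frac45$, then $|\Phi_k(\sigma)|\le0.59$. If $|\sigma|\le\frac35$, then $|\Phi_1(\sigma)|\le\frac{19}9|\sigma|$ and $|\Phi_2(\sigma)|\le\frac{13}{34}|\sigma|$.

*Proof:* Let $|\sigma|\le\frac45$. If the bracket is nonnegative, it is at most $1-\frac{21}{16}\cdot\frac9{41}<0.72$. Otherwise
$$|\Phi_k(\sigma)|\le|\sigma|\big(\tau_k-1-(\tau_k+1)\sigma^2\big)\le\tfrac23(\tau_k-1)\sqrt{\tfrac{\tau_k-1}{3(\tau_k+1)}}<0.59 .$$
For $|\sigma|\le\frac35$, use $\frac8{17}\le\frac{1-\sigma^2}{1+\sigma^2}\le1$. $\square$

The floor, gates and ballast of module $j$, together with lid $j+1$, are called the *lower rows* of $j$. There are exactly $W$ of them. Let $\epsilon_j$ be the elasticity of $z$ in $w_j$.

**Claim 4.3.** At a $(p,k)$-regular point the following hold.

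(a) $\zeta_j=(1+\delta)^{p-j}(1+O(1/B))$ for all $j$. Also $\sum_{j\le p}\epsilon_j^2=O(\delta)$, $\sum_{j\ge p}\zeta_j=O(1/\delta)$ and $\sum_{j>p+M}\zeta_j\le N^{-100}$.

(b) $Z_{p+N}=Ef_p+O(1/E)$. For $j>p+N$ we have $Z_j=O(1/E)$ and $w_j\le3$.

(c) Each gate of a module $j\ge p+N$ has value at least $w_j+Z_j+B-1$. Its elasticities in $u$ and in the quantity $z$ are $O(B\zeta_j)$.

(d) All elasticities are $O_B(1)$. Up to an error $O_B(1/E)$ in each of them:

- For $j<p+N$, the lower rows of $j$ have elasticity $1$ in $w_j$ and $0$ in all other variables.
- For $j\le p$, ceiling $j$ has elasticity $-f_j/(1-f_j)$ in $w_j$ and $0$ in all other variables.
- The other ceilings have zero elasticities. So does the ballast of a held module or of a module $j>p+M$.
- The upper clock row and the gates of a module $j\ge p+N$ involve other modules only through the terms of $z$ with index at most $p$ and, when $j=p+N$, through $Ef_p$.
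- For $j>p+N$, lid $j$ involves $w_{j-1}$ only if $j=p+N+1$ and $w_{p+N}>E^2$.

*Proof:* By (R2) and (R3), summing the geometric series gives $z=(1+\delta)^p(1+O(1/B))$. Hence $\epsilon_j=O(\delta(1+\delta)^{j-p})$ for $j\le p$, and (a) follows since $M=\delta^{-2}$.

The estimates of $Z_j$ follow from its definition and (R3). By (R2) and (R4), $w_j\le20$ for $j>p+N$. Thus $g_j\ge\frac12$ for $p+N<j\le p+M$: for $j=p+N+1$ because $\zeta_j=1+O(1/B)$, and for larger $j$ because $Y_j\le1/E$. So $w_j\le3$, which proves (b).

By (R1), the bracket in each gate is nonnegative. The terms of a gate in $u$ and $z$ are $O(B^2\zeta_j)$, which gives (c).

For $j<p+N$, (R2) and (R3) give $w_j\ge E^{3J}$ and $w_{j+1}\le2w_j/E^4$, whereas $Z_j+B^2\zeta_j=O_B(E^{2J+2N})$. So in each lower row of $j$, the other terms are $O_B(1/E)$ times the term in $w_j$. The rest of (d) is read off from the table, using (b), (c) and (R2)–(R4). $\square$

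We call a quantity *negligible* if it is $O_B(J^{-2})$. There are $O_B(J)$ rows and $J+1$ variables. So for a direction with components $O_B(1)$, the errors in Claim 4.3(d) have a negligible effect on each sum (3.1).

**Lemma 4.1.** Let $y$ be $(p,k)$-regular.

(a) For every $e$, $|\sum_P\rho_i(e)|\le O(N\sqrt W)\|e\|_P$.

If $d$ is near-Newton, then $\|d\|_P\le\lambda$ for some $\lambda=\Theta(N^{11})$, and the following hold.

(b) $d_u=1-r+O(1/N)$, and the relative rate of change of $z$ is $d_z=O(N^{-2})$.

(c) For $j\le p$, $d_j=-\sigma_j(1-\sigma_j)/(1+\sigma_j^2)$, up to an error vector of Euclidean norm $O(1/N)$.

(d) $d_j-1$ is negligible for $p<j<p+N$, for $j=p$ if $f_p\le E^{-2}$, and for $j=p+N$ if $w_j\ge E^4$.

(e) If $j=p+N$ is released, then $d_j\ge\frac14$ and its gates have $\rho_i\ge-\frac14$. If also $w_j>E^2$, then $d_j=1+O(1/N)$.

(f) If $j$ is held, then $d_j=1-g_jw_j+o(1)$.

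(g) For $j>p+M$, $w_jd_j=-(w_j-1)+O((w_j-1)^2)$, up to an error vector of Euclidean norm $O(1/N)$.

*Proof:* (a) The floors and the lower clock row give $\sum_ve_v^2\le\|e\|_P^2$. The ballast gives $W\sum_{j\le p}e_j^2\le2\|e\|_P^2$. Put
$$G(w)=\ln w+2\ln(w+B-1)+(B+2)\ln(B+1-w).$$
Then $G'(1)=0$. On $[\frac12,2]$ we have $\frac14\le-G''=O(1)$ and $G'''=O(1)$.

Use Claim 4.3(d), and split $\sum_P\rho_i(e)$ into three parts.

- The lower rows and ceilings of the modules $j<p$ give $W\sum_{j<p}O(|\sigma_je_j|)=O(\sqrt W)\|e\|_P$.
- The floors, gates and lids of the modules $j>p+M$ give $\sum_jw_jG'(w_j)e_j+O(B\sum_j\zeta_j)\|e\|_P=O(\|e\|_P)$.
- Only $O(N^2W)$ other rows have nonzero elasticities. They give $O(N\sqrt W)\|e\|_P$ by the Cauchy–Schwarz inequality.

This proves (a). Multiplying the sums in (3.1) by $d_v$ and adding gives
$$\|d\|_P^2\le\sum\nolimits_P\rho_i(d)+\sqrt{J+1}\,\|d\|_P/E.$$
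Hence $\|d\|_P=O(N\sqrt W)=O(N^{11})$. In particular, every $|d_v|$ and every $|\rho_i|$ is at most $\lambda$. In the rest of this proof we omit negligible terms.

(b) We have $d_z=\sum_{j\le p}\epsilon_jd_j=O(\sqrt\delta\,\lambda/\sqrt W)=O(N^{-2})$. The gates contribute $O(B\lambda/\delta)=O(W/N^2)$ to the equation (3.1) for $u$. The upper clock row has $\rho_c=(Nd_z-rd_u)/(N-r)$. Dividing the equation by $\kappa NW$ gives
$$1-d_u-\frac{Nr}{N-r}(1-\rho_c)=O(N^{-3}).$$
This proves (b), and also
$$N\rho_c=-r(1-r)+O(1/N). \tag{4.1}$$

(c) The rows that involve $w_j$ through $z$ contribute $O(N^2W\epsilon_j)$ to its equation. For $j=p$, the gates of module $p+N$ add $O(\lambda)$. With $a=f_j/(1-f_j)$, division by $W$ therefore gives
$$1-d_j-a(1+ad_j)=0,$$
up to an error vector of norm $O(N^2\sqrt\delta+\lambda/W)=O(1/N)$. Solving for $d_j$ gives (c).

(d), (e) In the first two cases of (d), only the $W$ lower rows remain in the equation, and it reads $W(1-d_j)=0$.

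Now let $j=p+N$ be released, as it must be if $w_j\ge E^4$. Its equation contains only its lower rows. For each of them write $\rho_i=\alpha_id_j+\pi_i$, where $\alpha_i\in(0,1]$ is the elasticity in $w_j$. Then
$$d_j\sum\alpha_i^2=\sum\alpha_i(1-\pi_i).$$
The floor and the ballast have $\pi_i=0$. A gate has $\pi_i=(Ef_pd_p+O(B^2))/s_i$, with $s_i\ge Ef_p\ge B^3$. By (c), $-0.21\le d_p\le1+O(1/N)$. So a gate has $-\frac14\le\pi_i\le1+O(1/B)$.

If $w_j\le E^2$, lid $j+1$ drops out. Let $a$ be the sum of $\alpha_i$ over the ballast. Then $d_j\ge(1+a-o(1))/(3+a)\ge\frac14$.

If $w_j>E^2$, then $\alpha_i=1$ and $\pi_i=0$ for the floor, the gates and the ballast, because $Z_j\le2E$. Lid $j+1$ contributes $O(B\lambda)$, so $d_j=1+O(1/N)$. If $w_j\ge E^4$, this lid also has $\alpha_i=1$ and $\pi_i=0$, which gives the last case of (d).

(f) Drop the index $j$, and put $\bar s=B(1+\zeta)+Z$. Since $Z\le N+1$, (R4) gives $w/\bar s=O(B^{-3/4})$. There are four contributions to the equation for $w$.

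- The floor contributes $1-d_j$.
- Gate $(j,k)$ has value $\bar s(1+o(1))$. By (b) and (R1), $rd_u=r_k(1-r_k)+O(B^{-2})$, so its rate of change is $wd_j+4\zeta B^2+O(Z+1)$. It contributes $-4\zeta B^2w/\bar s^{\,2}+o(1)(1+|d_j|)$. Here we used $4\zeta B^2w/\bar s^{\,2}\le gw\le1.4$.
- The other gate has value $\Omega(\bar s+\zeta B^2)$ and rate of change $wd_j+O(\bar s+\zeta B^2)$. It contributes $o(1)(1+|d_j|)$.
- The lid contributes $-w/(1+Y)^2+o(1)(1+|d_j|)$. For $j=p+N$, both its contribution and $w/(1+Y)^2$ are negligible. For $j>p+N$, its value is $B(1+Y)(1+O(1/B))$, and by (e) either $Y\le1/E$ or $d_{j-1}=1+O(1/N)$. Hence $1-\rho_i=1/(1+Y)+o(1)(1+|d_j|)$, which gives the stated contribution.

Adding these gives $1-d_j-gw=o(1)(1+|d_j|)$, which proves (f).

(g) The equation is $w_jG'(w_j)+w_j^2G''(w_j)d_j=O(B\lambda\zeta_j)$. Apply Taylor's formula and Claim 4.3(a). $\square$

**Proof of Lemma 3.1:** Take $\tau^*$ from Claim 4.1 and let $|\tau-\tau^*|\le2h$. Primes denote values after the step. By Lemma 4.1(b),
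$$r'=r\,\frac{1+\tau d_u}{1+\tau d_z}=\hat r(r)+O(h),\qquad\text{so}\qquad|r'-r_{3-k}|\le B^{-2}. \tag{4.2}$$

We first check that the ratios $s_i'/s_i=1+\tau\rho_i$ are positive, using $\tau<3.12$.

- By Lemma 4.1(c), the lower rows and ceilings of the modules $j\le p$ have $\rho_i\ge-0.21$.
- The floor, gates and ballast of a released module have $\rho_i\ge-\frac14$.
- A held module has $w_j'/w_j\ge1+\tau_k(1-\gamma_k)-o(1)\ge0.45$.
- For $j>p+N$, lid $j$ has ratio at least $\frac12$, because $w_j'\le13$ and $Y_j'\ge Y_j-1/E$.
- A gate of a held module has $s_i=O(B^3)$. By (4.2), $s_i'\ge B-1$. Its ratio is therefore $\Omega(B^{-2})$.
- By Lemma 4.1 and Claim 4.3(d), every other row has ratio at least $\frac12$.

So the step stays in $\mathrm{Int}\,P$, and so do all shorter steps.

Next we evaluate $\psi(\tau)$. The lower rows of the modules $p<j<p+N$ give $(N-1)W/(1+\tau)$, up to a negligible term. By (4.1), the clock rows give
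$$\kappa NW(1-r)\Big(\frac1{1+\tau(1-r)}-r\Big)+O(W).$$
By (R2) and Lemma 4.1(c), the lower rows and ceilings of the modules $j<p$ give $O(W\sum_{j<p}(\sigma_j^2+d_j^2))=O(W)$. In the same way, the modules $j>p+M$ give $O(1)$.

Each term of $\psi$ equals $(1-s_i/s_i')/\tau$. Hence the gates of the held modules give $O(B^2M)$, and the remaining $O(W)$ rows with nonzero elasticities give $O(W)$. Altogether,
$$\psi(\tau)=NW\psi_0(r,\tau)+O(W).$$
Since $Nh=B^{1/2}$, Claim 4.1 completes the proof. $\square$

**Lemma 4.2.** After a proper step from a $(p,k)$-regular point, conditions (R1), (R2) and (R4) hold for $(p,3-k)$. If $f_p\le\frac1{10}$, then $f_p'\ge2f_p$. Otherwise $|\sigma_p'|\le\frac35$.

*Proof:* Condition (R1) is (4.2). By Lemma 4.1(c),
$$\sigma_j'=\Phi_k(\sigma_j)+O(B^{-2}|\sigma_j|)\qquad(j\le p), \tag{4.3}$$
up to an error vector of norm $O(1/N)$. By Lemma 4.1(g), $w_j'-1=(1-\tau_k+o(1))(w_j-1)$ for $j>p+M$, with an error of the same size. The norm bounds in (R2) follow from Claim 4.2, because
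$$2\cdot\tfrac{19}9<5,\qquad 5\cdot\tfrac5{16}<5\cdot\tfrac{13}{34}<2.$$

If $f_p\le\frac1{10}$, Lemma 4.1(c) gives $0.8\le d_p\le1+o(1)$, so $2f_p\le f_p'\le0.42$. Otherwise Claim 4.2 gives $|\sigma_p'|\le\frac35$. This completes (R2). It also shows that a released module stays released, and by Lemma 4.1(e) such a module grows.

Let $j$ be held. We have $\zeta_j'=(1+o(1))\zeta_j$, $Z_j'\ge Z_j-o(1)$ and $Y_j'\ge Y_j-o(1)$. So $g_j'\le(1+o(1))g_j$. With $a=g_jw_j$, Lemma 4.1(f) gives
$$g_j'w_j'\le a(1+\tau_k-\tau_ka)+o(1)\le\frac{(1+\tau_k)^2}{4\tau_k}+o(1).$$
The fraction equals $\frac{1369}{1008}<\gamma_2$ for $k=1$, and $\frac{1369}{1344}<\gamma_1$ for $k=2$.

Since $g_j\le2$, the module grows when $w_j\le\frac14$. Otherwise $w_j'\ge0.45w_j>\frac1{10}$.

If $Z_j\le B$, then $g_j\ge0.4$, so $w_j\le3.5$ and $w_j'<20$. If $Z_j>B$, then $j=p+N$ and $f_p<N/E$, so $d_p=1+o(1)$. In that case
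$$Z_j'/Z_j=1+\tau_k+o(1),\qquad w_j'/w_j\le1+\tau_k+o(1)\le(Z_j'/Z_j)^{9/8}.$$
This completes (R4). $\square$

**Proof of Lemma 3.2:** The initial point is $(1,1)$-regular by inspection, using $g_j\le2$.

Let $\ell$ be the sum of $\log_2(1+\tau)$ over the steps taken so far. Each step increases $\ell$ by an amount between $1$ and $2.1$. *Phase $p$* consists of the points with $(p-1)T\le\ell<pT$. A sequence of at most $JT/5$ steps stays in phases $p\le J/2$. Put
$$\Delta_j=\log_2w_j-\ell-(N+\tfrac12-j)T,\qquad T_0=\frac T{100J}.$$
By the choice of $C_0$, the number $T_0$ exceeds any prescribed multiple of $J\log J$.

We show by induction that the first point of phase $p$ is regular with index $p$ and satisfies
$$|\Delta_j|\le pT_0\qquad(p\le j<p+N). \tag{4.4}$$
This is true for $p=1$. Assume it for $p$, and follow the phase for as long as the points are regular.

A phase has at most $T+1$ steps. So the steps in which $d_j-1$ is negligible change $\Delta_j$ by $O_B(T/J^2)\le T_0/4$ in total. By Lemma 4.1(d), this applies to $p<j<p+N$ throughout the phase. It applies to $j=p$ until $f_p$ exceeds $E^{-2}$, and to $j=p+N$ once $w_j\ge E^4$.

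By (4.4), the phase begins with $f_p<E^{-2}$. When $f_p$ first exceeds $E^{-2}$, we have $\log_2w_p=NT-O(J\log J)$. The bound on $\Delta_p$ forces this to happen at a time with
$$|\ell-(p-\tfrac12)T|\le(p+\tfrac12)T_0 .$$
By Lemma 4.2, module $p+N$ is released within $O(\log J)$ further steps. By Lemma 4.1(e), it reaches $E^4$ within another $O(\log J)$ steps, and its value is then $O_B(E^4)$. At that time $|\Delta_{p+N}|\le(p+\frac34)T_0$, and afterwards $|\Delta_{p+N}|\le(p+1)T_0$.

These estimates also hold at the point following the last regular point considered. We check (R3) there. Since $(p+1)T_0\le T/100$, each module $p\le j\le p+N$ has $|\Delta_j|\le T/100$, with two possible exceptions:

- module $p$ may instead have $f_p\ge E^{-2}$;
- module $p+N$ may instead have $w_{p+N}\le E^4$.

Later modules have $w_j\le20$. In every case,
$$w_j\ge2^{0.4T},\quad \frac{w_{j+1}}{w_j}\le2^{-0.4T}\quad(p\le j<p+N),\qquad f_j\le2^{-0.4T}\quad(j>p).$$
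This implies (R3). Together with Lemma 4.2, it shows that regularity persists through the phase.

At least $T/5$ steps of the phase remain after $f_p$ exceeds $E^{-2}$. After $O(\log J)$ of them, $|\sigma_p|\le\frac35$. From then on, by (4.3) and Claim 4.2, every two steps multiply the norm of $(\sigma_j)_{j\le p}$ by at most $\frac{19}9\cdot\frac{13}{34}+o(1)<0.9$ and add $O(1/N)$. So this norm is $O(1/N)$ at the first point of phase $p+1$.

At that point, (4.4) holds for $p+1$, and hence so does (R3). Module $p+N+1$ is still held. The newly held module $p+M+1$ has $w_j=1+o(1)$ and $g_j=1+o(1)$. So the point is regular with index $p+1$. $\square$

**Proof of Lemma 3.3:** Ceiling $J$ becomes $x_0\ge0$, the base becomes $x_0\le\Lambda^2$, and the box becomes $|x_v-x_0y_v^\circ|\le1$. Hence $X$ is bounded. The point $(y_0,y)=(\Lambda/2,y^\circ)$ gives an interior point.

Consider the point with
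$$x_0=0,\qquad x_{w_j}=E^{-4j},\qquad x_u=\frac{2\delta}\Lambda\sum_{j=1}^J(1+\delta)^{j-1}.$$
There the ceilings and the cap vanish, and the homogenized forms of $u$ and $z$ are equal. Since $r_1<1<r_2$, the gates are positive. The remaining rows are clearly nonnegative. So the optimal value is zero.

The cap vanishes on a face of $X$ that contains the image of $(U(y^\circ),y^\circ)$. This face therefore has a vertex with $x_0>0$. At that vertex $1=\Lambda x_0+E^{4J}x_{w_J}\ge\Lambda x_0$.

To bound the size, use as coordinates the $J+2$ linear forms
$$x_0,\quad x_0U,\quad x_0z,\quad x_0Z_N,\quad x_0u,\quad x_0w_j\ \ (3\le j<J).$$
We recover $w_J=(U-\Lambda)/E^{4J}$. We then recover $w_1$ and $w_2$ from
$$\sum_i(1+\delta)^{i-1}E^{4i}w_i=\frac{\Lambda(z-1)}{2\delta},\qquad\sum_iE^{6i}w_i=\frac{\Lambda Z_N}E,$$
a system whose determinant in $w_1,w_2$ is $E^{14}(E^2-1-\delta)\ne0$. In the resulting expressions, $\Lambda$ multiplies only the coordinates $x_0$, $x_0z$ and $x_0Z_N$.

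Note that $Z_j=E^{2(N-j)}Z_N$, that ceiling $j$ is proportional to $U-E^{4j}w_j$, and that the cap reads $x_0U\ge1$. Thus all but $O_B(1)$ rows have $O(1)$ nonzero entries, each of $O_B(J\log J)$ bits.

The exceptions are the rows containing $w_1$, $w_2$ or $w_J$ explicitly, the base, and the box rows of $w_3,\dots,w_N$. After denominators are cleared, each of them has $O(1)$ entries of $O_B(T)$ bits and $O(J)$ entries of $O_B(J\log J)$ bits. The size is therefore $O_B(T+J^2\log J)=O_B(T)$. $\square$

**Proof of Lemma 3.4:** Put $\mu=q-1-m_P-J$, so that $2J\le\mu=O_B(J)$. Define
$$\varphi=\frac{y_0}\Lambda,\qquad\Psi(\varphi)=\mu\ln\varphi+J\ln(1-\varphi),\qquad\varphi^*=\frac\mu{\mu+J},$$
$$\Gamma=\sqrt{-\Psi''(\varphi^*)},\qquad\omega=\Gamma(\varphi-\varphi^*).$$
The maximizer $\varphi^*$ of $\Psi$ is bounded away from $0$ and $1$ in terms of $B$, and $J\le\Gamma^2=O_B(J)$.

Suppose that $|\omega|\le20$, that $w_J=O(1)$, and that all $y_v=O_B(\Lambda/E^4)$. Then $\varphi<1$. By (2.1) and Taylor's formula,
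$$\ln F=\text{const}-\sum\nolimits_P\ln s_i+\tfrac12\omega^2+O_B(J^{-1/2}). \tag{4.5}$$

*The first iteration.* Use the coordinates $x_0$ and $\chi_v=x_v-x_0y_v^\circ$. Up to a positive factor, each row of $P$ is $x_0$ plus a linear form in $\chi$. The coefficients of this form are $\alpha_{iv}(y^\circ)/y^\circ_v=O_B(1)$. The cap has the same shape, with the additional constant $-1/U(y^\circ)$. The other rows are $1\pm\chi_v$ and $\Lambda^2-x_0$.

At the analytic center, every slack is at least $1/m$ times its maximum over $X$, because the ratios of the slacks at any feasible point to the central slacks sum to $m$. The point $x_0=\Lambda^2$, $\chi=0$ is feasible, so $x_0^{(0)}\ge\Lambda^2/m$. The normalized rows of $P$ and the cap are therefore at least $x_0^{(0)}/2$ at the center. Stationarity in $\chi_v$ gives
$$\frac{2\chi_v}{1-\chi_v^2}=O_B(m^2/\Lambda^2).$$

At the center, $\eta$ is a positive multiple of $c$, and $H$ differs from the Hessian of the logarithmic barrier by a multiple of $cc^{\mathrm T}$. Thus the Newton direction decreases $x_0$. Scale it to a vector $\xi$ with $\xi_0=-x_0^{(0)}$. The $\chi_v$-component of the Newton equation gives
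$$\big((1+\chi_v)^{-2}+(1-\chi_v)^{-2}\big)\xi_v=O_B(m^2/\Lambda^2)\,\big(1+\max_{v'\neq0}|\xi_{v'}|\big).$$
Hence $\chi=O_B(m^2/\Lambda^2)$ along the whole feasible part of the ray.

Where $|\omega|\le20$ on the ray, we have $y-y^\circ=\chi/x_0=O_B(m^2/\Lambda)$. These points are interior, and (4.5) becomes $\ln F=\text{const}+\frac12\omega^2+o(1)$. Since $F$ is convex and $\ln2<2$, an admissible line search returns a point with $|\omega|\le2=\beta_1$. This point satisfies the hypothesis of Lemma 3.2.

*The later iterations.* Suppose that $y$ is $(p,k)$-regular and $|\omega|\le\beta_k$. Up to $O_B(E^{-4})$, the added rows have elasticity $0$ in each $y_v$. To the same accuracy, their elasticity in $y_0$ is $1$ for the box and the base, and $-\varphi/(1-\varphi)$ for the cap.

Since $y_0$ is the average of the box rows, $\rho_0(e)$ is a convex combination of their $\rho_i(e)$ with weights at most $1/J$. Hence $|\rho_0(e)|\le\|e\|/\sqrt J$. Up to a negligible multiple of $\|e\|$,
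$$S(e)=\sum\nolimits_P\rho_i(e)+\varphi\Psi'(\varphi)\rho_0(e).$$
Here $\Psi'(\varphi)=O_B(\sqrt J)$, so Lemma 4.1(a) gives $|S(e)|=O_B(\|e\|)$.

Let $e^S$ and $e^0$ represent $S$ and $\rho_0$ in the inner product. By Claim 3.1,
$$\tilde d=\theta e^S+e^0,\qquad\theta=\frac{1-S(e^0)}{1+\|e^S\|^2},$$
and $S(e^0)=O_B(J^{-1/2})$. Thus $\theta>0$ and $1/\theta=O_B(1)$. The direction $d=\tilde d/\theta$ defines the same ray, has norm $O_B(1)$, and satisfies
$$\langle d,e\rangle=S(e)+\rho_0(e)/\theta .$$

Take $e$ along $y_v$. The added rows contribute $O_B(JE^{-4})$, so the $y$-part of $d$ satisfies (3.1). Taking $e$ along $y_0$ gives
$$-\varphi^2\Psi''(\varphi)d_0=\varphi\Psi'(\varphi)+O_B(1).$$
Consequently, a step of length $\tau\le4$ replaces $\omega$ by
$$(1-\tau)\omega+O_B(J^{-1/2}). \tag{4.6}$$

Formula (4.5) therefore applies for $0\le\tau\le\tau^*+2h$, and its term $\frac12\omega^2$ is $O(1)$. The derivative of $\sum_P\ln s_i$ along the ray is the decreasing function $\psi$. By Lemma 3.1, for either choice of sign, the value of $\ln F$ at $\tau^*\pm2h$ exceeds its value at $\tau^*\pm h$ by at least $Wh-O(1)>\ln2$.

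By (2.1), $\ln F$ is convex in $\tau$. So every admissible step is proper. By (4.6), the new point has $|\omega|\le\beta_{3-k}$, and by Lemma 3.2 it is regular. This continues for $\lfloor JT/5\rfloor$ steps. All these points have $\varphi<1$, that is, $x_0>1/\Lambda$. $\square$

**Proof of Theorem 3.1:** The number $B$ is now fixed, so $J=\Theta(m)$. By Lemma 3.3, the size of $\mathrm{LP}(m,T)$ is at most $C_1T$ for an absolute constant $C_1\ge N$. Let $T$ be the largest even integer not exceeding $L/C_1$. If $C$ is large, then $J\ge J_0$, $T\ge C_0J^2\log J$ and $JT/5\ge mL/C$.

The analytic center, the Newton ray and admissibility are invariant under linear changes of variables and positive scaling of the rows. Hence Lemma 3.4 gives $c^{\mathrm T}x^{(\nu)}>1/\Lambda\ge2^{-L}$ for $1\le\nu\le mL/C$. The same holds for $\nu=0$, since $x_0^{(0)}\ge\Lambda^2/m$. Lemma 3.3 provides a nonoptimal vertex with value at most $1/\Lambda$. $\square$

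**Proof of Corollary 3.1:** The exact line search is admissible, so Theorem 3.1 gives the lower bound. By Cramer's rule, $c^{\mathrm T}x\le2^{O(L)}$ on $X$, so Claim 3.2 gives the upper bound. $\square$

## References

[1] M. Iri and H. Imai: A Multiplicative Barrier Function Method for Linear Programming. *Algorithmica*, Vol.1 (1986), pp.455–482.

[2] H. Imai: On the Polynomiality of the Time Complexity of the Multiplicative Penalty Function Method for Linear Programming. *IPSJ SIG Notes*, Algorithms 16-2, 1990.

[3] M. Iri: A Proof of the Polynomiality of the Iri-Imai Method. *Journal of Complexity*, Vol.9 (1993), pp.269–290.

[4] J. F. Sturm and S. Zhang: New Complexity Results for the Iri-Imai Method. *Annals of Operations Research*, Vol.62 (1996), pp.539–564.

[5] M. J. D. Powell: On the Number of Iterations of Karmarkar's Algorithm for Linear Programming. *Mathematical Programming*, Vol.62 (1993), pp.153–197.

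[6] D. Bertsimas and X. Luo: On the Worst Case Complexity of Potential Reduction Algorithms for Linear Programming. *Mathematical Programming*, Vol.77 (1997), pp.321–333.

[7] X. Allamigeon, P. Benchimol, S. Gaubert and M. Joswig: Log-Barrier Interior Point Methods Are Not Strongly Polynomial. *SIAM Journal on Applied Algebra and Geometry*, Vol.2 (2018), pp.140–178.

[8] D. A. Bayer and J. C. Lagarias: Karmarkar's Linear Programming Algorithm and Newton's Method. *Mathematical Programming*, Vol.50 (1991), pp.291–330.

[9] A. Deza, E. Nematollahi, R. Peyghami and T. Terlaky: The Central Path Visits All the Vertices of the Klee–Minty Cube. *Optimization Methods and Software*, Vol.21 (2006), pp.851–865.
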